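# A Short Proof of Conditional Coverage for Sequential Predictive Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic conditional coverage theorem of Xu and Xie for *sequential predictive conformal inference* (SPCI). The idea is to measure the error of the quantile forest by an area on the probability scale. A coverage error of size $\delta$ at an endpoint forces an area of at least $\delta^2/2$, and one variance calculation controls the random part of that area. No uniform convergence theorem, quantile consistency or continuous mapping argument is needed, and the proof gives a finite-sample bound. The original proof uses three conditions beyond its four listed assumptions. We state them and show that the theorem is false if any one is omitted. Separately, we treat response-dependent forests on Markov residuals without assuming any of the three.

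## 1 Introduction

A prediction interval for a time series should respond to recent forecast errors, because these errors are often serially dependent. SPCI (Xu & Xie, 2023) does this by fitting a quantile random forest (QRF) to lagged residuals. It reports the narrowest interval between two estimated quantiles whose levels differ by $1-\alpha$. The main theorem of that paper states that the conditional coverage of this interval tends to $1-\alpha$ in probability.

The published proof shows that the estimated distribution function converges pointwise, upgrades this to uniform convergence, deduces that the quantiles converge, and maps them back to probabilities. We show that one can work with probabilities throughout. Our contributions are as follows.

- We prove the theorem from one deterministic inequality and one variance bound. The whole proof is Appendix A.
- The proof covers all quantile levels at once, including the data-dependent levels that SPCI selects. It does not need strict monotonicity of the residual distribution function, stationarity of covariances, or covariances between different levels.
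- We make the hypotheses precise. The four printed assumptions alone do **not** imply the conclusion (Example 1). The published proof also uses a coverage identity, treats the forest weights as constants, and imports the fact that the weights localize. We prove the full conclusion under these same premises, several of them weakened. A supplementary theorem replaces the three premises by conditions on the process and the splitting rule.

### 1.1 Literature review

Conformal methods for non-exchangeable data include online adjustment of the level (Gibbs & Candès, 2021) and fixed reweighting of past scores (Barber et al., 2023). SPCI learns its weights, and its analysis adapts the QRF consistency proof of Meinshausen (2006).

Later coverage results for other learned weights follow a similar route. Lee et al. (2025) use kernel weights, and Neglia et al. (2025) use reservoir weights that are assumed to localize. Both obtain coverage from uniform consistency of the estimated distribution function. Han & Lin (2026) assume a uniform concentration inequality and a lower bound on the slope of the true distribution function, and deduce a bound on the quantile error.

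For forests, Elie-Dit-Cosaque & Maume-Deschamps (2020) point out that Meinshausen's proof treats random weights as constants. They prove consistency without that simplification for independent data. Wager & Walther (2015) control all admissible leaves simultaneously, and Davis & Nielsen (2020) extend their approach to nonlinear autoregressions.

### 1.2 Connection with related works

Our ingredients are known. The transforms $U_i$ below and the split into a localization error and a sampling error come from Meinshausen (2006) and Xu & Xie (2023). The area inequality is the standard comparison of Kolmogorov and Wasserstein distances (Ross, 2011, Proposition 1.2), which we reprove in the form needed. Wasserstein bounds on coverage appear in R. Xu et al. (2025), Correia & Louizos (2025) and Ramos et al. (2026). Viewing coverage as a quantile of transformed scores is also standard; see, for example, Pournaderi (2026).

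What we add is to apply the area inequality to the forest *after* transforming the responses by the true distribution function at the query. The localization error is then bounded deterministically, which removes the second of the two Chebyshev arguments in the original proof. The sampling error is an integral, so its expectation can be taken one level at a time. This removes the passage from pointwise to uniform convergence, which remains necessary even in proofs that bound coverage directly by the Kolmogorov distance.

## 2 Problem setup

We observe $(X_s,Y_s)$, $s=1,2,\dots$, with scalar $Y_s$. A point predictor $\hat f$ gives residuals $\hat\epsilon_s=Y_s-\hat f(X_s)$. The training residuals may also be leave-one-out residuals.

Fix a lag length $d$ and a prediction time $t>T$. Relabel the latest $T$ residuals as $\hat\epsilon_1,\dots,\hat\epsilon_T$, put $n=T-d$, and define
$$
\tilde X_i=(\hat\epsilon_{i+d-1},\dots,\hat\epsilon_i)\in\mathbb B\subset\mathbb R^d,\qquad \tilde Y_i=\hat\epsilon_{i+d}.
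$$
The pairs with $i\le n$ train the forest, and the *query* is $x=\tilde X_{n+1}$.

As in Xu & Xie (2023), the conditional distribution function $F(z\mid x')=\mathbb P(\tilde Y_i\le z\mid \tilde X_i=x')$ does not depend on $i$. Put
$$U_i=F(\tilde Y_i\mid\tilde X_i).$$
Each $U_i$ is uniform on $[0,1]$ when $F$ is continuous in $z$.

For $\alpha\in(0,1)$ and the interval $\widehat C_{t-1}(X_t)$ defined below, the goal is
$$
\big|\mathbb P(Y_t\in\widehat C_{t-1}(X_t)\mid X_t)-(1-\alpha)\big|\xrightarrow{p}0\qquad\text{as }T\to\infty. \tag{1}
$$

## 3 Algorithm

Each of $K$ trees partitions the feature space into axis-parallel boxes, called leaves. Let $R_k$ be the leaf of tree $k$ that contains $x$. The QRF weights, which are nonnegative and sum to one, are
$$
w_i=\frac1K\sum_{k=1}^K\frac{\mathbf 1(\tilde X_i\in R_k)}{\#\{j\le n:\tilde X_j\in R_k\}},\qquad i=1,\dots,n.
$$
Write $\mathbf w=(w_1,\dots,w_n)$ and $w_{\max}=\max_iw_i$, and set
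$$
\hat F(z)=\sum_iw_i\mathbf 1(\tilde Y_i\le z),\qquad \widehat Q(p)=\inf\{z:\hat F(z)\ge p\}.
$$
Here $\widehat Q(0)=-\infty$, and all distribution functions vanish at $-\infty$. SPCI returns
$$
\widehat C_{t-1}(X_t)=\big[\hat f(X_t)+\widehat Q(\hat\beta),\ \hat f(X_t)+\widehat Q(1-\alpha+\hat\beta)\big],
$$
where $\hat\beta\in[0,\alpha]$ minimizes the width. The true conditional mass between the two estimated quantiles is
$$
\kappa=F\big(\widehat Q(1-\alpha+\hat\beta)\mid x\big)-F\big(\widehat Q(\hat\beta)\mid x\big).
$$

## 4 Theory

We first list the hypotheses and then state a lemma, a proposition and the coverage theorem. Their proofs are in Appendix A. Appendix B contains supplementary material on which those proofs do not depend.

### 4.1 Assumptions

Each assumption below follows from the one with the same number in Xu & Xie (2023); see Appendix B.1.

**Assumption 1.** There is $\tilde g\ge0$ such that, for all $i\ne j$ and $u\in(0,1)$,
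$$\operatorname{Cov}\big(\mathbf 1(U_i\le u),\mathbf 1(U_j\le u)\big)\le\tilde g(|i-j|),$$
and $\Gamma_n:=1+2\sum_{k=1}^{n-1}\tilde g(k)=o(n)$.

**Assumption 2.** $\Gamma_nw_{\max}\xrightarrow{p}0$. In particular, the original condition $w_{\max}=O(1/n)$ suffices.

**Assumption 3.** $\sup_z|F(z\mid x')-F(z\mid x'')|\le L\|x'-x''\|_1$ for all $x',x''\in\mathbb B$.

**Assumption 4.** $F(\cdot\mid x')$ is continuous for each $x'\in\mathbb B$.

The published proof also relies on the following three conditions.

- **(C1) Coverage identity.** $\mathbb P(Y_t\in\widehat C_{t-1}(X_t)\mid X_t)=\mathbb E[\kappa\mid X_t]$. The first display in their proof of Theorem 1 asserts the stronger identity with $\kappa$ itself on the right. Condition (C1) holds if the next residual has the continuous distribution function $F(\cdot\mid x)$ given $X_t$, the past and the forest.

- **(C2) Weights as constants.** Conditionally on $\mathbf w$, the $U_i$ remain uniform and satisfy the covariance bound of Assumption 1. Their proof of Proposition 2 uses this when it moves the weights outside expectations and covariances.

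- **(C3) Localization.**
$$B:=\sum_iw_i\min\{1,L\|\tilde X_i-x\|_1\}\xrightarrow{p}0.$$
Their proof of Proposition 2 ends by quoting the stronger statement $\sum_iw_i\|\tilde X_i-x\|_1\xrightarrow{p}0$ from Meinshausen (2006, Lemma 2). That lemma has its own hypotheses on the features and the trees. Appendix B.3 proves localization directly from such hypotheses.

Like the last step of their proof, we read statements about the forest at the current query. Lemma 1 and Proposition 1 hold unchanged if $x$ is instead a fixed point of $\mathbb B$.

### 4.2 Coverage beyond exchangeability

We measure sampling error by the area between the diagonal and the weighted distribution function of the $U_i$:
$$
H(u)=\sum_iw_i\mathbf 1(U_i\le u),\qquad D=\int_0^1|H(u)-u|\,du.
$$
Both $B$ and $D$ lie in $[0,1]$. The first result holds for every realization of the data, however the weights are chosen.

**Lemma 1 (Area bound).** *Under Assumption 3, if $\hat F(q-)\le p\le\hat F(q)$, then*
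$$
\big(F(q\mid x)-p\big)^2\le2(B+D). \tag{2}
$$
*In particular, (2) holds with $q=\widehat Q(p)$ for all $p\in[0,1]$ simultaneously.*

Serial dependence enters only through $D$.

**Proposition 1.** *Under Assumptions 1 and 4 and (C2), $\mathbb E[D\mid\mathbf w]\le\sqrt{\Gamma_nw_{\max}}$.*

Together these give the theorem of Xu and Xie, with an explicit bound.

**Theorem 1 (Asymptotic conditional coverage).** *Under Assumptions 1, 3 and 4, (C1) and (C2), for every $\alpha\in(0,1)$,*
$$
\mathbb E\Big[\big|\mathbb P(Y_t\in\widehat C_{t-1}(X_t)\mid X_t)-(1-\alpha)\big|^2\Big]\le8\,\mathbb E B+8\,\mathbb E\min\big\{1,\sqrt{\Gamma_nw_{\max}}\big\}. \tag{3}
$$
*If Assumption 2 and (C3) also hold, the right side tends to zero, and (1) follows.*

### 4.3 Implications of results

*Consistency of the forest.* Taking $q=z$ and $p=\hat F(z)$ in Lemma 1 gives
$$\sup_z|\hat F(z)-F(z\mid x)|\le\sqrt{2(B+D)}.$$
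So the consistency statement in Xu & Xie (2023, Proposition 2) follows too, in uniform form.

*The role of the three conditions.* Appendix B.2 shows that (1) can fail if any one of (C1)–(C3) is removed. It also shows that weights of order $1/n$ cannot localize at every point of $\mathbb B$, although the original proof requires both properties. This is why we allow the weights to decay more slowly in Assumption 2.

*Response-dependent forests.* Condition (C2) is an idealization when the features are lagged responses. Lemma 1 does not use it, so the same lemma applies to trees grown from the responses themselves.

**Theorem 2 (Coverage with adaptive trees).** *Let $\hat f$ be fixed and let Assumptions 3 and 4 hold. Suppose that the residuals are stationary and ergodic, and that $\tilde X_i$ has a density between $c_1>0$ and $c_2<\infty$ on a cube $\mathbb B$. Suppose that, given $X_s$ and all earlier observations, $\hat\epsilon_s$ has distribution function $F(\cdot\mid\hat\epsilon_{s-1},\dots,\hat\epsilon_{s-d})$. Grow each tree by binary splits of $\mathbb B$, using the residual window and independent randomization, subject to these rules:*

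1. *Each child receives at least a fixed fraction $\gamma>0$ of its parent's points.*
2. *Given the window and the splits at smaller depths, each split uses each coordinate with probability at least a fixed $\pi>0$.*
3. *Leaf sizes lie between deterministic bounds $k_n$ and $m_n$, where $k_n/\log n\to\infty$ and $m_n/n\to0$.*

*Then (1) holds.*

These are Meinshausen's splitting rules with a slightly larger minimum leaf size. For an example, let $Y_s$ be the stationary Markov chain on $[0,1]$ with transition density $1+\frac12(2y-1)(2y'-1)$, and take $X_s=Y_{s-1}$, $\hat f=0$ and $d=1$. Split every node with more than $\sqrt n$ points at the best least-squares cut that leaves at least a quarter of the points on each side.

## 5 Conclusions

The coverage error of SPCI is controlled by a single area on the probability scale. Lipschitz continuity bounds one part of that area, and a variance bounds the other. This proves the coverage theorem under the premises of its original proof. The deterministic step uses nothing about trees, so it is also available for other methods that reweight past residuals. We have not tried to optimize the rate in (3).

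## A Proof

**Proof of Lemma 1.** Put $V_i=F(\tilde Y_i\mid x)$, $G(u)=\sum_iw_i\mathbf 1(V_i\le u)$ and $v=F(q\mid x)$.

If $u<v$, then $V_i\le u$ forces $\tilde Y_i<q$, so $G(u)\le\hat F(q-)\le p$. If $u\ge v$, then $\tilde Y_i\le q$ forces $V_i\le u$, so $G(u)\ge\hat F(q)\ge p$. Hence $|G(u)-u|\ge|p-u|$ for every $u$ strictly between $p$ and $v$. Integrating,
$$
\frac{(v-p)^2}{2}\le\int_0^1|G(u)-u|\,du\le D+\int_0^1|G(u)-H(u)|\,du\le D+\sum_iw_i|V_i-U_i|.
$$
The last step holds because $\mathbf 1(V_i\le u)$ and $\mathbf 1(U_i\le u)$ differ on an interval of length $|V_i-U_i|$. By Assumption 3, $|V_i-U_i|\le\min\{1,L\|\tilde X_i-x\|_1\}$, so the last sum is at most $B$. ∎

**Proof of Proposition 1.** Fix $u\in(0,1)$. By (C2), $H(u)$ has conditional mean $u$ given $\mathbf w$, and
$$
\mathbb E\big[(H(u)-u)^2\mid\mathbf w\big]\le\sum_iw_i\Big(w_i+\sum_{j\ne i}w_j\,\tilde g(|i-j|)\Big)\le\Gamma_nw_{\max}. \tag{4}
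$$
Thus $\mathbb E[|H(u)-u|\mid\mathbf w]\le\sqrt{\Gamma_nw_{\max}}$. Integrate over $u$. ∎

**Proof of Theorem 1.** Lemma 1 at the levels $\hat\beta$ and $1-\alpha+\hat\beta$ gives $|\kappa-(1-\alpha)|\le2\sqrt{2(B+D)}$. By (C1) and Jensen's inequality,
$$
\mathbb E\Big[\big|\mathbb P(Y_t\in\widehat C_{t-1}(X_t)\mid X_t)-(1-\alpha)\big|^2\Big]\le8\,\mathbb E(B+D). \tag{5}
$$
Proposition 1 and $D\le1$ give (3). Under Assumption 2 and (C3), the two variables on the right of (3) tend to zero in probability. They are bounded by one, so their means tend to zero. Convergence in mean square implies (1). ∎

## B Additional technical details

### B.1 Comparison with the original assumptions

The original Assumption 1 bounds covariances at pairs of levels $F(z\mid x_1)$ and $F(z\mid x_2)$. Taking $x_1=x_2$ and varying $z$ gives every common level $u\in(0,1)$, by continuity. Its growth condition is
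$$\int_1^n\!\int_1^s\tilde g(r)\,dr\,ds=o(n^2).$$
The original proof bounds weighted sums of $\tilde g(k)$ by integrals. We therefore read $\tilde g$ as a nonnegative envelope that is either nonincreasing or constant between consecutive integers, which covers all the examples given there. Then
$$
\Gamma_n\le O(1)+2\int_1^n\tilde g(r)\,dr\le O(1)+\frac2n\int_1^{2n}\!\int_1^s\tilde g(r)\,dr\,ds=o(n).
$$

The original Assumption 2, that the weights are $O(1/n)$, now implies ours. Assumption 3 is unchanged. Assumption 4 drops strict monotonicity.

One could also read the original envelope $\tilde g$ as depending on the level. In that case (4) and $w_{\max}=O(1/n)$ still give $\mathbb E|H(u)-u|\to0$ for each $u$. Dominated convergence gives $\mathbb ED\to0$, and (1) follows from (5) as before.

### B.2 None of (C1)–(C3) can be omitted

In each example $d=1$, $\hat f=0$, and the four original assumptions hold.

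**Example 1 (Without localization).** Let $Y_s=Y_{s-1}/2+e_s$ be stationary, with independent standard normal innovations, and let $X_s=Y_{s-1}$. Then $F(z\mid x')=\Phi(z-x'/2)$, the $U_i$ are independent, and (C1) holds. Take *any* forest with $w_{\max}\le C/n$. Unsplit trees are one choice, and they also satisfy (C2).

Choose $M$ with $C\,\mathbb P(|Y_1|>M)<\min\{\alpha/2,1-\alpha\}$. By the ergodic theorem, with probability tending to one the responses outside $[-M,M]$ have total weight below this minimum. The candidate interval with $\beta=\alpha/2$ then lies in $[-M,M]$, so the selected interval has length at most $2M$. The selected interval carries weight at least $1-\alpha$, so it meets $[-M,M]$. It therefore lies in $[-3M,3M]$.

Choose $b$ with $\mathbb P(|Y_t|\le3M\mid X_t>b)<(1-\alpha)/2$. Coverage given $X_t>b$ has upper limit at most $(1-\alpha)/2$. If (1) held, bounded convergence would force the limit $1-\alpha$.

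**Example 2 (Without the coverage identity).** Let the $Y_s$ be independent standard normal variables, let $X_s=Y_s$, and use unsplit trees. Condition (C2) holds, and (C3) holds with $L=0$. As above, the interval lies in $[-3M,3M]$ with probability tending to one. So coverage given $X_t>3M$ tends to zero.

**Example 3 (Without constant weights).** Let $\xi,\zeta$ be independent and uniform on $[0,1)$. Let the window be the classical pairwise independent uniform sequence $\hat\epsilon_j=\xi+j\zeta\bmod1$. Let the next residual be an independent uniform variable, and let $X_t$ be constant. Then $F(z\mid x')=z$ on $[0,1]$, $\tilde g=0$ and $L=0$, and (C1) and (C3) hold.

Use one tree whose leaves are $m$ equal intervals, leaving it unsplit if a leaf would be empty. Almost surely $\zeta$ is irrational, so equidistribution gives $w_{\max}=O(1/n)$.

Let $I$ be the interval containing the query. It is independent of $\zeta$. When the tree is split, all responses of positive weight lie in the arc $I+\zeta\bmod1$, and both selected endpoints are such responses. This arc has length $1/m$ and wraps around zero with probability $1/m$. Coverage is therefore at most $2/m+o(1)$, which contradicts (1) when $m>2/(1-\alpha)$. Applying $\Phi^{-1}$ to the residuals and cut points gives the same example with $F$ strictly increasing on $\mathbb R$.

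**Remark (Weights of order $1/n$).** Suppose that at every fixed query $x'\in\mathbb B$ the weights satisfy both $\max_iw_i(x')\le C_{x'}/n$ and $\sum_iw_i(x')\|\tilde X_i-x'\|_1\xrightarrow{p}0$. Every ball around $x'$ then contains at least $n/(2C_{x'})$ features with probability tending to one. Taking disjoint balls gives $\sum_{x'}1/(2C_{x'})\le1$ over every finite subset of $\mathbb B$. Hence $\mathbb B$ is countable, which is impossible for continuously distributed residuals.

### B.3 Proof of Theorem 2

Condition (C1) holds by the tower property. Inequality (5) used only (C1) and Lemma 1, so it suffices to show that $\mathbb EB\to0$ and $\mathbb ED\to0$. Rescale so that $\mathbb B=[0,1]^d$. Part 1 follows the idea of Meinshausen (2006, Lemma 2). Part 2 follows the strategy of Wager & Walther (2015) and Davis & Nielsen (2020), using a martingale bound.

*1) Bound on $B$.* Let $\mu$ be the law of $\tilde X_i$ and $\mu_n$ the empirical law of the training features. Then $\sup_R|\mu_n(R)-\mu(R)|\xrightarrow{p}0$, where $R$ ranges over boxes. Indeed, the ergodic theorem applies to the finitely many boxes of any fixed grid. Since the density is bounded, every box lies between two boxes of a fine grid that have nearly equal mass.

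Fix a depth $h$, and let $E$ be the event that this supremum is at most $\gamma^h/2$. A node of depth at most $h$ has $\mu_n$-mass at least $\gamma^h$, so for large $n$ it is not a leaf. On $E$, its $\mu$-mass is between $1/2$ and $3/2$ times its $\mu_n$-mass. Down to depth $h$, each child therefore has at least a fraction $\gamma/3$ of its parent's $\mu$-mass, and at least a fraction $\eta=\gamma c_1/(3c_2)$ of its volume.

This holds for both children, so a split multiplies the chosen side length by at most $1-\eta$. Condition on the window, which determines $E$ and $x$. On $E$, rule 2 shows that each side of the depth-$h$ node containing $x$ has expected length at most $(1-\pi\eta)^h$. That node contains the leaf of $x$. Averaging over trees gives
$$
\mathbb EB\le\mathbb P(E^c)+Ld(1-\pi\eta)^h.
$$
Let $n\to\infty$ and then $h\to\infty$.

*2) Bound on $D$.* We first reduce to a deterministic family of boxes. Put $\delta=n^{-3}$ and take an $\ell_1$ $\delta$-net of $\mathbb B$ with $n^{O(1)}$ points. For each net point $x'$, cut $\mathbb R$ into intervals of $F(\cdot\mid x')$-mass $\delta$, using Assumption 4. The common refinement has $n^{O(1)}$ cells. By Assumption 3, each cell has mass at most $(1+2L)\delta$ under every $F(\cdot\mid x'')$.

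Given the earlier residuals, $\tilde Y_i$ has distribution function $F(\cdot\mid\tilde X_i)$. So the probability that two responses share a cell is at most $n^2(1+2L)\delta=O(1/n)$.

Let $\mathcal R$ be the family of boxes whose sides are unions of consecutive cells, together with the empty box. Then $|\mathcal R|=n^{O(1)}$. For $i>d$, every coordinate of $\tilde X_i$ is a response. If no two responses share a cell, every interval contains the same responses as some union of consecutive cells. Every box then contains the same points $\tilde X_i$, $d<i\le n$, as some member of $\mathcal R$.

Now fix $u\in(0,1)$, and for $R\in\mathcal R$ set
$$
S_R=\sum_{i=d+1}^n\mathbf 1(\tilde X_i\in R)\big(\mathbf 1(U_i\le u)-u\big),\qquad N_R=\sum_{i=d+1}^n\mathbf 1(\tilde X_i\in R).
$$
Given the residuals preceding $\tilde Y_i$, the feature $\tilde X_i$ is known and $U_i$ is uniform. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/8}$ for any centered $Z$ with values in an interval of length one. Applying it conditionally, one term at a time, gives
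$$\mathbb E\exp(\pm\lambda S_R-\lambda^2N_R/8)\le1.$$

Take $a=\log(n|\mathcal R|)=O(\log n)$ and $\lambda=\sqrt{a/k_n}$. By Markov's inequality and a union bound, with probability at least $1-2/n$,
$$
|S_R|\le\lambda N_R/8+a/\lambda\qquad\text{for all }R\in\mathcal R.
$$
Thus, outside an event of probability $O(1/n)$, the average of $\mathbf 1(U_i\le u)-u$ over any leaf has absolute value at most $d/k_n+2\sqrt{a/k_n}$. The term $d/k_n$ accounts for the indices $i\le d$.

Since $H(u)-u$ is a mean of $K$ such averages and is bounded by one in absolute value,
$$
\mathbb E|H(u)-u|\le d/k_n+2\sqrt{a/k_n}+O(1/n),
$$
uniformly in $u$. Integrating over $u$ and using rule 3 gives $\mathbb ED\to0$. ∎
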